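# From Cubic to Linear: A Short Proof of the Exact Learning Dynamics of λ-Balanced Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layer linear networks are among the few models in which the passage from *lazy* to *rich* learning can be followed exactly. Dominé et al. (2025) gave a closed form for their gradient flow from any *λ-balanced* initialization, obtained by solving a matrix Riccati equation. Here we prove their main theorem without that equation. A single integrating factor on the hidden layer makes the weight dynamics linear, and its Gram matrix is precisely the matrix inverted in the theorem. The nonlinear step thereby reduces to two applications of the product rule. The proof is self-contained and holds for every hidden width and every task rank. It also corrects a factor of two in one term of the printed statement, and we determine exactly when this correction matters.

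## 1 Introduction

How much a network reshapes its representations during training depends on how its weights are initialized. In linear networks this dependence can be computed, although the training dynamics are nonlinear (Fukumizu, 1998; Saxe et al., 2014; Braun et al., 2022). The main theorem of Dominé et al. (2025, Theorem 4.3) does so when the Gram matrices of the two layers differ by $\lambda I$. It expresses the network function and the representations of both layers as blocks of a product $ZA^{-1}Z^T$, where $Z$ and $A$ are explicit sums of exponentials.

**The Riccati approach.** The established derivation stacks the weights into a matrix $Q$ and shows that $QQ^T$ obeys a Riccati equation. It then solves this equation, either by checking a proposed solution or by passing to a linear system of twice the dimension.

**The integrating factor.** We work with $Q$ itself. Its equation has one nonlinear term, which acts by multiplication on the right. A time-dependent change of hidden basis $M$ cancels that term, and the two ingredients of the theorem turn out to be
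$$Z=QM,\qquad A=M^TM .$$
The formula $QQ^T=ZA^{-1}Z^T$ then follows by cancelling $M$.

**Our contributions.**

- We prove the exact solution by an integrating factor, with no Riccati equation and no restriction on width or rank (Section 4). The whole proof is in Appendices A and B.
- We correct one coefficient of the printed theorem, and show that the printed version is true exactly when it coincides with the corrected one (Proposition 4.5).

## 2 Related Work

**Linear networks.** The stacked matrix $Q$ and its Riccati equation are due to Fukumizu (1998). Braun et al. (2022) separated the solution into blocks for $\lambda=0$. Tarmoun et al. (2021) treated an imbalance $\lambda I$, and Dominé et al. (2025) obtained the block form studied here. Conservation of the imbalance is well known (Saxe et al., 2014; Arora et al., 2018). Martin et al. (2026, Proposition 1) state the cubic equation (3) and the resulting integral formula for $QQ^T$ for their initialization, and credit them to this earlier work. We claim none of these formulas as new.

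**Riccati equations.** We know of three ways in which the Riccati step is carried out in this literature. Dominé et al. (2025, Appendix B.2) substitute a candidate solution and appeal to uniqueness. Min and Vidal (2025) and Ladewig et al. (2026, Appendix E) use the classical Hamiltonian linearization (Reid, 1972) in closely related models. Ye and Du (2021, Appendix B) use the linear equation for the inverse of the unknown in full-rank symmetric factorization. This last argument does not apply directly here, because $QQ^T$ is singular whenever the hidden width is less than the sum of the input and output dimensions.

**Principal component flows.** Equation (3) belongs to the family of Oja flows (Oja, 1982). Viewing such a flow as a linear flow renormalized on the right is a classical idea (Yan et al., 1994). The closest argument known to us is that of Liu and Liu (2022, Lemma 5.1), who solve a flow of orthogonal matrices in terms of a matrix exponential and a Cholesky factor. Our matrix $Q$ need not be orthogonal, and the Gram matrix of the right factor is determined by a differential identity instead. Integrating factors are of course a textbook device. Our contribution is to use one to shorten this proof.

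## 3 Preliminaries

A two-layer linear network computes $\hat y=W_2W_1x$, with $W_1\in\mathbb R^{N_h\times N_i}$ and $W_2\in\mathbb R^{N_o\times N_h}$. Write $\langle\cdot\rangle$ for the average over the training set, and put $\Sigma^{xx}=\langle xx^T\rangle$ and $\Sigma=\langle yx^T\rangle$. Fix a time constant $\tau>0$, and let a prime denote $\tau\frac{d}{dt}$. Gradient flow on the loss $\frac12\langle\|\hat y-y\|^2\rangle$ is
$$W_1'=W_2^TE,\qquad W_2'=EW_1^T,\qquad E=\Sigma-W_2W_1\Sigma^{xx}. \tag{1}$$
The objects of interest are
$$Q=\begin{pmatrix}W_1^T\\ W_2\end{pmatrix},\qquad QQ^T=\begin{pmatrix}W_1^TW_1&W_1^TW_2^T\\ W_2W_1&W_2W_2^T\end{pmatrix}. \tag{2}$$
The blocks of $QQ^T$ determine the network function, the representational similarity matrices and the neural tangent kernel. Our notation follows Dominé et al. (2025), with tildes omitted.

Besides the singular value decomposition, we use only two standard facts about initial value problems (Teschl, 2012, Chapters 2–3).

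- **(F1)** A polynomial system such as (1) has a unique maximal forward solution on an interval $[0,T)$. If $T<\infty$, this solution is unbounded.
- **(F2)** A linear system with continuous coefficients on an interval has a unique solution on that whole interval.

## 4 Exact Learning Dynamics

**Assumptions.** We need two hypotheses.

- **A1** (*Whitened input*). $\Sigma^{xx}=I$.
- **A2** (*λ-balanced*). $W_2(0)^TW_2(0)-W_1(0)W_1(0)^T=\lambda I$ for some $\lambda\in\mathbb R$.

Dominé et al. (2025) also take $N_h=\min(N_i,N_o)$ and work with nonzero singular values of $\Sigma$. Neither condition is needed below.

**Lemmas and definitions.** The first lemma, proved in Appendix A, is the known reduction of (1) to a single cubic equation.

**Lemma 4.1.** *Under A1 and A2,*
$$Q'=FQ-\tfrac12\,QQ^TQ,\qquad\text{where}\quad F=\begin{pmatrix}-\frac\lambda2I_{N_i}&\Sigma^T\\ \Sigma&\frac\lambda2I_{N_o}\end{pmatrix}. \tag{3}$$

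The second lemma, proved in Appendix B.1, replaces the Riccati analysis.

**Lemma 4.2** (Integrating factor). *Under A1 and A2, the flow exists for all $t\ge0$. Define $M(t)\in\mathbb R^{N_h\times N_h}$ by $M'=\frac12Q^TQM$ and $M(0)=I$. Then*
$$QM=Z(t):=e^{Ft/\tau}Q(0),\qquad M^TM=A(t):=I+\frac1\tau\int_0^tZ(u)^TZ(u)\,du. \tag{4}$$
*In particular, $A\succeq I$ and $QQ^T=ZA^{-1}Z^T$.*

It remains to express $Z$ and $A$ through the task. Let $r=\min(N_i,N_o)$ and $k=|N_o-N_i|$. Take a singular value decomposition $\Sigma=USV^T$, where $U\in\mathbb R^{N_o\times r}$ and $V\in\mathbb R^{N_i\times r}$ have orthonormal columns and $S$ is diagonal and nonnegative. Define $U_\perp\in\mathbb R^{N_o\times k}$ and $V_\perp\in\mathbb R^{N_i\times k}$ as follows.

- If $N_i>N_o$, then $V_\perp$ completes $V$ to an orthogonal matrix, and $U_\perp=0$.
- If $N_o>N_i$, then $U_\perp$ completes $U$ to an orthogonal matrix, and $V_\perp=0$.
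- If $N_i=N_o$, both are empty, and every term containing them is zero.

Put $\lambda_\perp=\operatorname{sgn}(N_o-N_i)\frac\lambda2$, and define the diagonal matrices
$$S_\lambda=\sqrt{S^2+\tfrac{\lambda^2}4I},\qquad H=\operatorname{sgn}(\lambda)\sqrt{\frac{S_\lambda-S}{S_\lambda+S}},\qquad G=(I+H^2)^{-1/2},\qquad G_\pm=G\pm HG,$$
with $H=0$ when $\lambda=0$. The next lemma is the eigendecomposition found by Dominé et al. (2025). We verify it in Appendix B.2.

**Lemma 4.3.** *The matrices*
$$P_+=\begin{pmatrix}VG_-\\ UG_+\end{pmatrix},\qquad P_-=\begin{pmatrix}-VG_+\\ UG_-\end{pmatrix},\qquad P_\perp=\begin{pmatrix}V_\perp\\ U_\perp\end{pmatrix}$$
*satisfy $FP_\pm=\pm P_\pm S_\lambda$ and $FP_\perp=\lambda_\perp P_\perp$. Moreover, $\big[\,P_+/\sqrt2\ \ \ P_-/\sqrt2\ \ \ P_\perp\big]$ is an orthogonal matrix.*

**Main theorem.** The initialization enters through its coordinates along these eigenvectors:
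$$\begin{aligned}
B&=Q(0)^TP_+=W_2(0)^TUG_++W_1(0)VG_-,\\
C&=Q(0)^TP_-=W_2(0)^TUG_--W_1(0)VG_+,\\
D&=Q(0)^TP_\perp=W_2(0)^TU_\perp+W_1(0)V_\perp .
\end{aligned}\tag{5}$$

**Theorem 4.4** (Dominé et al., 2025, Theorem 4.3, with the last coefficient corrected). *Under A1 and A2, for all $t\ge0$,*
$$QQ^T(t)=\begin{pmatrix}Z_1A^{-1}Z_1^T&Z_1A^{-1}Z_2^T\\ Z_2A^{-1}Z_1^T&Z_2A^{-1}Z_2^T\end{pmatrix},$$
*where*
$$Z_1(t)=\tfrac12VG_-e^{S_\lambda t/\tau}B^T-\tfrac12VG_+e^{-S_\lambda t/\tau}C^T+V_\perp e^{\lambda_\perp t/\tau}D^T, \tag{6}$$
$$Z_2(t)=\tfrac12UG_+e^{S_\lambda t/\tau}B^T+\tfrac12UG_-e^{-S_\lambda t/\tau}C^T+U_\perp e^{\lambda_\perp t/\tau}D^T, \tag{7}$$
$$A(t)=I+B\,\frac{e^{2S_\lambda t/\tau}-I}{4S_\lambda}\,B^T-C\,\frac{e^{-2S_\lambda t/\tau}-I}{4S_\lambda}\,C^T+D\,\frac{e^{2\lambda_\perp t/\tau}-1}{2\lambda_\perp}\,D^T. \tag{8}$$
*Quotients are taken entrywise on the diagonal, and by continuity where a denominator vanishes.*

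The proof, in Appendix B.3, expands (4) in the basis of Lemma 4.3.

**Relation to the printed statement.** There are two differences. First, the text of Dominé et al. (2025) interchanges the two cases in the definition of $U_\perp$ and $V_\perp$. When $N_i>N_o$, the matrix $U$ is already square, so only $V$ can be completed.

Second, the last coefficient of (8) is printed there as $(e^{\lambda_\perp t/\tau}-1)/\lambda_\perp$. This is a slip in the expansion, since their unexpanded solution (their equation 7) has the correct factors of two. Let $\hat A$ denote (8) with the printed coefficient.

**Proposition 4.5.** *Assume A1 and A2. If $\lambda=0$ or $D=0$, which includes the case $N_i=N_o$, then $\hat A=A$. Otherwise the identity $QQ^T=Z\hat A^{-1}Z^T$ fails at every $t>0$.*

Thus Theorem 4.4 contains every case in which the printed statement is true. Appendix C gives the proof and a small example.

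## 5 Discussion

The Riccati proofs and ours share the conservation law and the diagonalization of $F$. They differ in the nonlinear step between the two.

A proof by substitution derives the Riccati equation and needs the answer in advance. It then differentiates a triple product containing a matrix inverse, and identifies the result with $QQ^T$ by uniqueness for the Riccati equation.

A proof by Hamiltonian linearization also derives the Riccati equation, and then converts it into a linear system of dimension $2(N_i+N_o)$. It solves that system and shows that a nonsymmetric denominator is invertible. A further matrix identity is needed to reduce the inverse to size $N_h\times N_h$.

Lemma 4.2 replaces either sequence with the two identities in (9) below. They produce the answer directly in its final form, and invertibility and global existence both follow from $M^TM\succeq I$. They also explain that form: $Z$ is the stacked weight matrix in a moving hidden basis, and $A$ is the Gram matrix of that basis.

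The argument still depends on whitened inputs and an isotropic imbalance, which allow one factor $M$ to serve both layers. It computes $M^TM$ but not $M$. As in earlier work, the closed form therefore determines the weights only up to an orthogonal transformation of the hidden layer.

## Appendix A: Balanced Condition

*Proof of Lemma 4.1.* By (1),
$$(W_2^TW_2)'=W_1E^TW_2+W_2^TEW_1^T=(W_1W_1^T)'.$$
The difference of these two Gram matrices therefore stays equal to $\lambda I$. Their sum is $Q^TQ$, so
$$W_2^TW_2=\tfrac12(Q^TQ+\lambda I),\qquad W_1W_1^T=\tfrac12(Q^TQ-\lambda I).$$
Under A1, equation (1) reads
$$(W_1^T)'=\Sigma^TW_2-W_1^T(W_2^TW_2),\qquad W_2'=\Sigma W_1^T-W_2(W_1W_1^T).$$
Substituting for the two Gram matrices gives the two block rows of (3). ∎

## Appendix B: Exact Learning Dynamics

### B.1 Integrating factor

*Proof of Lemma 4.2.* Let $[0,T)$ be the maximal interval of the flow. Given $Q$, the equation for $M$ is linear, so $M$ exists on $[0,T)$ by (F2). The product rule and (3) give
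$$\begin{aligned}
(QM)'&=\big(FQ-\tfrac12QQ^TQ\big)M+\tfrac12QQ^TQM=F\,(QM),\\
(M^TM)'&=\tfrac12M^TQ^TQM+\tfrac12M^TQ^TQM=(QM)^T(QM).
\end{aligned}\tag{9}$$
The first identity gives $QM=Z$, and the second then gives $M^TM=A$. Since $A\succeq I$, the square matrix $M$ is invertible, and
$$QQ^T=ZM^{-1}M^{-T}Z^T=ZA^{-1}Z^T .$$
Finally, $QQ^T\preceq ZZ^T$, and $Z$ is bounded on bounded intervals. Hence $T=\infty$ by (F1). ∎

### B.2 Diagonalization of F

*Proof of Lemma 4.3.* Since $(S_\lambda-S)(S_\lambda+S)=\frac{\lambda^2}4I$, the definition of $H$ gives
$$S+\tfrac\lambda2H=S_\lambda,\qquad \tfrac\lambda2I-SH=S_\lambda H .$$
Take the difference and the sum of these identities and multiply by $G$:
$$SG_+-\tfrac\lambda2G_-=S_\lambda G_-,\qquad SG_-+\tfrac\lambda2G_+=S_\lambda G_+ .$$
Because $\Sigma V=US$ and $\Sigma^TU=VS$, these give the block rows of $FP_\pm=\pm P_\pm S_\lambda$. Likewise, $\Sigma V_\perp=0$ and $\Sigma^TU_\perp=0$ give $FP_\perp=\lambda_\perp P_\perp$.

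For orthogonality, we have
$$P_\pm^TP_\pm=G_+^2+G_-^2=2G^2(I+H^2)=2I,\qquad P_+^TP_-=-G_-G_++G_+G_-=0.$$
By construction, the columns of $P_\perp$ are orthonormal and orthogonal to those of $P_\pm$. There are $2r+k=N_i+N_o$ columns in all, so the normalized matrix is square and orthogonal. ∎

### B.3 Solution

*Proof of Theorem 4.4.* By Lemma 4.3 and (5),
$$Q(0)=\tfrac12P_+B^T+\tfrac12P_-C^T+P_\perp D^T.$$
Applying $e^{Ft/\tau}$ gives
$$Z(t)=\tfrac12P_+e^{S_\lambda t/\tau}B^T+\tfrac12P_-e^{-S_\lambda t/\tau}C^T+P_\perp e^{\lambda_\perp t/\tau}D^T,$$
whose two block rows are (6) and (7). By orthogonality,
$$Z^TZ=\tfrac12Be^{2S_\lambda t/\tau}B^T+\tfrac12Ce^{-2S_\lambda t/\tau}C^T+De^{2\lambda_\perp t/\tau}D^T .$$
Integrating as in (4) gives (8). The theorem is now the identity $QQ^T=ZA^{-1}Z^T$ of Lemma 4.2, written in blocks. ∎

## Appendix C: The Printed Coefficient

This appendix is not used in the proof of Theorem 4.4.

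*Proof of Proposition 4.5.* If $\lambda=0$, both coefficients equal $t/\tau$ by continuity. If $D=0$, the term is absent. In all other cases $\lambda_\perp\ne0$, and for $t>0$,
$$A-\hat A=\frac{(e^{\lambda_\perp t/\tau}-1)^2}{2\lambda_\perp}\,DD^T\ne0 .$$
By A2, $Q(0)^TQ(0)\succeq|\lambda|I$, so $Z=e^{Ft/\tau}Q(0)$ has a left inverse. If $\hat A$ were invertible with $Z\hat A^{-1}Z^T=QQ^T=ZA^{-1}Z^T$, cancelling $Z$ and $Z^T$ would give $\hat A=A$, a contradiction. ∎

**Example.** Take $N_i=N_h=1$, $N_o=2$ and $\tau=1$, with
$$\Sigma=(1,0)^T,\qquad W_1(0)=0,\qquad W_2(0)=(0,\sqrt2)^T.$$
All three assumptions of Dominé et al. (2025) hold for whitened inputs, with $\lambda=2$. Both gradients in (1) vanish, so $\|W_2(t)\|^2=2$ for all $t$.

Here $B=C=0$, $D=\sqrt2$, $\lambda_\perp=1$ and $Z_2=(0,\sqrt2e^t)^T$. Equation (8) gives $A=e^{2t}$, and hence the correct value $2$. The printed coefficient gives $\hat A=2e^t-1$, and hence the unbounded value $2e^{2t}/(2e^t-1)$.
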